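\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\rr}{\overline{r}}
\newcommand{\bDt}{\overline{\Delta t}}

\title{Trust-region algorithms with noisy evaluations:\\
a short proof of the expected complexity bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Bellavia, Gurioli, Morini and Toint
that their trust-region method with random function and derivative estimates
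reaches $q$-th order $\epsilon$-optimality after
$\mathcal{O}(\epsilon^{-(q+1)})$ iterations on average. The proof rests on one
inequality for one merit function, and needs no count of the various types of
iterations. It also reduces the factor $2p_*/(2p_*-1)^2$ of the original bound
to $1/(2p_*-1)$, where $p_*$ bounds from below the probability of an accurate
iteration. Three conditions that the original proof uses tacitly are made
explicit, and examples show that the original bound fails if any one of them
is dropped.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)
\end{equation}
for a smooth function $f$ which, like its derivatives, is known only through
random estimates. Bellavia, Gurioli, Morini and Toint \cite{BGMT} proposed a
trust-region method for this setting, called TR$q$NE. Their main result
\cite[Theorem~3.7]{BGMT} bounds the expected number of iterations it needs to
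reach approximate optimality of any order $q$.\footnote{All our references to
\cite{BGMT} are to its arXiv version.} Our first aim is to prove this bound
more simply. Our second is to state the hypotheses it requires. Read
literally, the theorem is false, because its proof uses three conditions that
its assumptions do not imply. We prove a stronger bound under hypotheses
weaker than those the proof uses.

Several techniques are available for results of this kind. The proof in
\cite{BGMT} follows Cartis and Scheinberg \cite{CS}. Iterations are sorted by
accuracy, success and size of the radius, and a system of inequalities between
the expectations of nine counters is then solved. Blanchet, Cartis, Menickelly
and Scheinberg \cite{BCMS} combine a merit function, built from $f$ and the
squared radius, with a renewal process and Wald's identity. This gives a
dependence of order $1/(2p_*-1)$ for their STORM algorithm. High-probability
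analyses \cite{GRVZ,SX,Xie} instead count accurate iterations along each
realization. Among these, the closest to ours is that of Xie
\cite[Proposition~1]{Xie}, for a proximal method. There, the rounded
logarithmic distances of the stepsize above and below a threshold are
telescoped separately, as is the objective, and a weighted sum of the three
resulting inequalities is inserted in a fourth.

Our argument differs in that it introduces no counters and no auxiliary
process. We add to a multiple of $f$ the number of updates that separate the
radius from a reference value. An accurate iteration improves one of these two
terms, and so their sum decreases by at least $2p_*-1$ on average at
\emph{every} iteration, whatever the radius. One summation ends the proof.

The ingredients have precedents. A two-sided logarithmic penalty on the
stepsize was used by Akimoto, Auger and Glasmachers \cite{AAG} for an
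evolution strategy. The final summation is the classical additive drift
argument (see \cite{HY}). Summed along a realization, our one-step inequality
yields a counting inequality of the kind found in \cite{Xie}. Finally, the
Taylor estimates in Lemma~\ref{dichotomy} are those of
\cite[Lemmas~3.1--3.3]{BGMT}. We prove all that we use.

Section~\ref{s:algo} recalls the method and its probabilistic framework, and
Section~\ref{s:proof} contains the complexity proof. The three tacit
conditions are examined in Section~\ref{s:tacit}, and
Section~\ref{s:concl} concludes.

\medskip\noindent
{\bf Basic notations.} We write $\|\cdot\|$ for the Euclidean norm and the
tensor norms it induces, and $\nabla^j f(x)[s]^j$ for the $j$-th derivative of
$f$ at $x$ applied to $j$ copies of $s$. The indicator of an event
$\mathcal{B}$ is $\ind{\mathcal{B}}$.

\section{The trust-region method with random estimates}\label{s:algo}

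As in \cite{BGMT}, problem \eqref{problem} is subject to two assumptions.
\begin{description}
\item[AS.1] For some $q\ge1$, the derivatives $\nabla^1f,\dots,\nabla^qf$
exist and are Lipschitz continuous on $\R^n$. We let $\vartheta_f\ge1$ be a
common Lipschitz constant.
\item[AS.2] There is a constant $\flow$ with $f\ge\flow$ on $\R^n$.
\end{description}
For $j\in\{1,\dots,q\}$, the decrease predicted by the Taylor polynomial of
degree $j$ is\footnote{The factors $1/\ell!$ are missing from
\cite[(2.2)]{BGMT}, but are used in the proofs of that paper.}
\begin{equation}\label{decrement}
\Delta t_j(x,s)=-\sum_{\ell=1}^j\frac1{\ell!}\,\nabla^\ell f(x)[s]^\ell .
\end{equation}
Its error obeys the usual bound.

\begin{lemma}\label{taylor}
Under AS.1, for all $x,s\in\R^n$ and $j\in\{1,\dots,q\}$,
\[
|f(x)-f(x+s)-\Delta t_j(x,s)|\le\frac{\vartheta_f}{(j+1)!}\,\|s\|^{j+1}.
\]
\end{lemma}
\begin{proof}
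By Taylor's formula, the left-hand side is the modulus of
\[
\frac1{(j-1)!}\int_0^1(1-\tau)^{j-1}
\big(\nabla^jf(x+\tau s)-\nabla^jf(x)\big)[s]^j\,d\tau .
\]
Now use AS.1 and $\int_0^1\tau(1-\tau)^{j-1}d\tau=1/(j(j+1))$.
\end{proof}

Let $\phi_j^\delta(x)=\max_{\|d\|\le\delta}\Delta t_j(x,d)$. Given tolerances
$\epsilon\in(0,1)^q$, the smallest of which is $\emin$, a point $x$ is a
$q$-th order $(\epsilon,\delta)$-approximate minimizer when
\begin{equation}\label{optimal}
\phi_j^\delta(x)\le\epsilon_j\frac{\delta^j}{j!}
\qquad(j=1,\dots,q).
\end{equation}
The method has access only to $\bDt_j$, which is \eqref{decrement} with the
derivatives replaced by their current estimates.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 2.1: The TR$q$NE algorithm of \cite{BGMT}}
\begin{description}
\item[Step 0: Data.] Choose $x_0$, $\epsilon$, $\eta\in(0,1)$,
$\theta\in[\emin,1]$, $\varsigma\in(0,1]$, $\gamma>1$, $r_{\max}\ge1$,
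$r_0\in(\emin,r_{\max}]$ and
$0<\nu\le\min[\frac12\eta,\frac14(1-\eta)]$.
Repeat Steps 1--4 for $k=0,1,\dots$
\item[Step 1: Model.] Let $\delta_k=\min[r_k,\theta]$. For $j=1,\dots,q$ in
turn, estimate $\nabla^jf(x_k)$ and find $d_{k,j}$ with
$\|d_{k,j}\|\le\delta_k$ and
$\bDt_j(x_k,d_{k,j})\ge\varsigma\max_{\|d\|\le\delta_k}\bDt_j(x_k,d)$.
Leave the loop at the first $j$ for which
\begin{equation}\label{test}
\bDt_j(x_k,d_{k,j})>\frac{\varsigma\epsilon_j}{1+\nu}\,\frac{\delta_k^j}{j!},
\end{equation}
and call it $j_k$. If there is no such $j$, let $j_k=q$.
\item[Step 2: Step.] If $r_k=\delta_k$, take $s_k=d_{k,j_k}$. If not, take any
$s_k$ with $\|s_k\|\le r_k$ and
$\bDt_{j_k}(x_k,s_k)\ge\bDt_{j_k}(x_k,d_{k,j_k})$.
\item[Step 3: Ratio.] Estimate $f(x_k)-f(x_k+s_k)$, and let $\rho_k$ be this
estimate divided by $\bDt_{j_k}(x_k,s_k)$.
\item[Step 4: Update.] If $\rho_k\ge\eta$, the iteration is \emph{successful},
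$x_{k+1}=x_k+s_k$ and $r_{k+1}=\min[r_{\max},\gamma r_k]$. Otherwise
$x_{k+1}=x_k$ and $r_{k+1}=r_k/\gamma$.
\end{description}}}
\end{center}

In \cite{BGMT}, $\nu$ is fixed at the largest value allowed in Step~0. The
denominator of $\rho_k$ is never negative, since $d=0$ is feasible in Step~1.
If it vanishes, we regard the iteration as unsuccessful.

\subsection{The probabilistic framework}

We write $X_k$, $R_k$, $J_k$, $D_{k,j}$ and $S_k$ for the random variables
realized by $x_k$, $r_k$, $j_k$, $d_{k,j}$ and $s_k$, and keep the symbol
$\delta_k$ for $\min[R_k,\theta]$. The estimates drawn before iteration $k$
generate a $\sigma$-algebra $\cA_{k-1}$, for which $X_0,R_0,\dots,X_k,R_k$ are
measurable. We abbreviate
\[
\Delta f_k=f(X_k)-f(X_k+S_k),\qquad \Delta T_k=\bDt_{J_k}(X_k,S_k)\ge0,
\]
and denote by $\Delta F_k$ the estimate of $\Delta f_k$ obtained in Step~3.

Let $\cS_k$ be the event that iteration $k$ is successful. Following
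\cite{BGMT}, let $\cM_k$ be the event that
\begin{equation}\label{Mk}
\phi_j^{\delta_k}(X_k)\le\frac{1+\nu}{\varsigma}\,\bDt_j(X_k,D_{k,j})
\quad(j=1,\dots,J_k)
\quad\text{and}\quad
|\Delta t_{J_k}(X_k,S_k)-\Delta T_k|\le\nu\Delta T_k,
\end{equation}
and $\cF_k$ the event that
\begin{equation}\label{Fk}
|\Delta F_k-\Delta f_k|\le2\nu\Delta T_k .
\end{equation}
Iteration $k$ is \emph{accurate} when $\cE_k=\cM_k\cap\cF_k$ occurs. The
acceptance test and \eqref{Fk} give at once that
\begin{equation}\label{descent}
\Delta f_k\ge(\eta-2\nu)\Delta T_k\ge0\qquad\text{on }\cS_k\cap\cF_k .
\end{equation}
The noise is assumed to satisfy the following condition.
\begin{description}
\item[AS.3] For some $p_*\in(\frac12,1]$ and all $k\ge0$,
\[
\Pr[\cE_k\mid\cA_{k-1}]\ge p_*
\quad\text{and}\quad
\E\big[\ind{\cS_k}(1-\ind{\cF_k})\Delta f_k\mid\cA_{k-1}\big]\ge0 .
\]
\end{description}
This is the form in which AS.3 enters the proofs of \cite{BGMT}. Its relation
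to the wording of that paper is discussed in Section~\ref{s:joint}.

\section{Expected evaluation complexity}\label{s:proof}

An iteration requires one estimate of a function decrease and at most one
estimate of each derivative. It therefore suffices to bound the expectation of
\[
N_\epsilon=\inf\{k\ge0\mid\text{\eqref{optimal} holds for $x=X_k$ and
$\delta=\delta_k$}\}.
\]
We use the threshold $\rr$ of \cite{BGMT} and a reference radius $r_*$, given
by
\[
\rr=\frac{\varsigma(1-\eta)}{4(1+\nu)\vartheta_f}\,\emin,
\qquad
r_*=\begin{cases}
\rr&\text{if $r_0/\rr$ and $r_{\max}/\rr$ are integer powers of $\gamma$,}\\
\min[1,2/\gamma]\,\rr&\text{otherwise.}
\end{cases}
\]
Thus $r_*\le\rr\le\frac14\emin\le\frac14\theta$. The \emph{level} of the
radius and the unit of decrease are
\[
L_k=\Big\lfloor\log_\gamma\frac{R_k}{r_*}\Big\rfloor
\qquad\text{and}\qquad
h=(\eta-2\nu)\,\frac{\varsigma\emin}{1+\nu}\,\frac{r_*^q}{q!}.
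\]
An unsuccessful iteration lowers the level by one. A successful one raises it
by one, except that it stays put if it already equals the level of $r_{\max}$,
which is nonnegative. Moreover,
\begin{equation}\label{above}
R_k>2\rr\quad\text{implies}\quad L_k\ge1 .
\end{equation}
Indeed, $R_k/\rr$ is an integer power of $\gamma$ in the first case of the
definition of $r_*$, while $\gamma r_*\le2\rr$ in the second.

We first show that an accurate iteration either moves the level towards zero
or reduces the objective by at least $h$.

\begin{lemma}\label{dichotomy}
Let AS.1 hold. If $k<N_\epsilon$ and $\cE_k$ occurs, then
\[
|L_{k+1}|=|L_k|-1\qquad\text{or}\qquad\ind{\cS_k}\Delta f_k\ge h .
\]
\end{lemma}
\begin{proof}
If \eqref{test} failed for every $j$, we would have $J_k=q$, and the first
part of \eqref{Mk} would give \eqref{optimal}, contradicting $k<N_\epsilon$.
So \eqref{test} holds for $j=J_k$, and Step~2 ensures that
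\begin{equation}\label{model}
\Delta T_k>\frac{\varsigma\emin}{1+\nu}\,\frac{\delta_k^j}{j!}.
\end{equation}

Suppose that the iteration is successful. If $L_k<0$, the first alternative
holds. If $L_k\ge0$, then $r_*\le\delta_k\le1$, so that
$\delta_k^j/j!\ge r_*^q/q!$, and the second alternative follows from
\eqref{descent} and \eqref{model}.

Suppose now that it is unsuccessful. By \eqref{Fk}, Lemma~\ref{taylor} and the
second part of \eqref{Mk},
\[
\eta\Delta T_k>\Delta F_k\ge\Delta f_k-2\nu\Delta T_k
\ge(1-3\nu)\Delta T_k-\frac{\vartheta_fR_k^{j+1}}{(j+1)!}.
\]
Since $1-\eta-3\nu\ge\frac14(1-\eta)$, this and \eqref{model} give
$R_k^{j+1}>(j+1)\,\rr\,\delta_k^j$. Hence $R_k>2\rr$ if $\delta_k=R_k$, and
otherwise $R_k>\theta>2\rr$. By \eqref{above}, $L_k\ge1$, and the first
alternative holds.
\end{proof}

The complexity bound now follows.

\begin{theorem}\label{main}
Let AS.1--AS.3 hold, let $\nu<\frac12\eta$ and set $f_0=f(x_0)$. Then
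\begin{equation}\label{new}
\E[N_\epsilon]\le\frac1{2p_*-1}
\left[\frac{2(1+\nu)\,q!\,(f_0-\flow)}{\varsigma(\eta-2\nu)\,\emin\,r_*^q}
+\Big\lfloor\log_\gamma\frac{r_0}{r_*}\Big\rfloor\right]
=\mathcal{O}\big(\emin^{-(q+1)}\big).
\end{equation}
\end{theorem}
\begin{proof}
Consider the merit function
\[
V_k=\frac2h\big(f(X_k)-\flow\big)+|L_k|\ \ge0 .
\]
The bracket in \eqref{new} is $V_0$. As
$f(X_k)-f(X_{k+1})=\ind{\cS_k}\Delta f_k$, we have
\[
V_k-V_{k+1}
=\big(|L_k|-|L_{k+1}|\big)
+\frac2h\,\ind{\cS_k}\ind{\cF_k}\Delta f_k
+\frac2h\,\ind{\cS_k}(1-\ind{\cF_k})\Delta f_k .
\]
The first term is at least $-1$, and the second is at least $0$ by
\eqref{descent}. If $k<N_\epsilon$ and $\cE_k$ occurs, Lemma~\ref{dichotomy}
improves one of these two bounds by $2$. Thus, for $k<N_\epsilon$,
\begin{equation}\label{drift}
V_k-V_{k+1}\ge2\,\ind{\cE_k}-1
+\frac2h\,\ind{\cS_k}(1-\ind{\cF_k})\Delta f_k .
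\end{equation}
For fixed $k$ all these variables are bounded, because $f$ is continuous, no
step is longer than $r_{\max}$ and $|L_k|\le L_0+k$. By AS.3, the right-hand
side of \eqref{drift} has conditional expectation at least $2p_*-1$ given
$\cA_{k-1}$. Since $\{k<N_\epsilon\}\in\cA_{k-1}$, we obtain for every
$m\ge1$ that
\[
(2p_*-1)\sum_{k=0}^{m-1}\Pr[k<N_\epsilon]
\le\E\left[\sum_{k=0}^{m-1}\ind{\{k<N_\epsilon\}}(V_k-V_{k+1})\right]
=V_0-\E\big[V_{\min[m,N_\epsilon]}\big]\le V_0 .
\]
The sum on the left tends to $\E[N_\epsilon]$ as $m\to\infty$.
\end{proof}

The bound stated in \cite[Theorem~3.7]{BGMT} is
\begin{equation}\label{old}
\E[N_\epsilon]\le\frac{2p_*}{(2p_*-1)^2}
\left[\frac{4\,q!\,(f_0-\flow)}{\varsigma\eta\,(\kappa_\delta\emin)^{q+1}}
+\Big\lceil\log_\gamma\frac{r_0}{\rr}\Big\rceil+2\right],
\qquad\kappa_\delta\emin=\frac{\rr}{1+\nu}.
\end{equation}
As explained in the next section, its proof requires $\nu\le\frac14\eta$ and
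radii in the grid $\rr\gamma^{\mathbb{Z}}$, which is the first case in the
definition of $r_*$. Theorem~\ref{main} yields \eqref{old} under the weaker
conditions
\[
\nu\le\tfrac7{16}\eta\qquad\text{and}\qquad r_*=\rr .
\]
Indeed, $\emin\ge4\rr$ then gives $(\eta-2\nu)\emin\ge\frac12\eta\rr$, so that
\[
\frac{2(1+\nu)}{(\eta-2\nu)\,\emin\,r_*^q}
\le\frac{4(1+\nu)}{\eta\,\rr^{\,q+1}}
\le\frac4{\eta\,(\kappa_\delta\emin)^{q+1}} .
\]
The bound \eqref{new} is therefore smaller than \eqref{old} by a factor of at
least $2p_*/(2p_*-1)$. Note that $r_*=\rr$ for every $\gamma\le2$, with no
restriction on the radii, and that the value of $\nu$ chosen in \cite{BGMT}
satisfies $\nu\le\frac7{16}\eta$ whenever $\eta\ge\frac4{11}$.

\section{The role of three tacit conditions}\label{s:tacit}

We now locate the three conditions in the proof of \cite{BGMT}, and show that
\eqref{old} can fail without each of them. Nothing here is needed for
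Theorem~\ref{main}. In all our examples, $\nu$ has the value chosen in
\cite{BGMT} and
\[
n=q=1,\qquad f(x)=\tfrac12x^2,\qquad\epsilon=\tfrac14,\qquad
r_0=r_{\max}=\theta=\varsigma=1 .
\]
Then $N_\epsilon$ is the first $k$ with $|X_k|\le\frac14$, and the step has
length $R_k$ and sign opposite to that of the estimated derivative.

\subsection{The tolerance on function estimates}

The proof of \cite[Lemma~3.6]{BGMT} uses $\eta-2\nu\ge\frac12\eta$, that is
$\nu\le\frac14\eta$. But $\nu=\min[\frac12\eta,\frac14(1-\eta)]$ gives
$\eta-2\nu=0$ when $\eta\le\frac13$. In that case take $x_0=\frac12$, exact
derivatives and $\Delta F_k=\frac12\eta$. Each step leads from $\pm\frac12$ to
$\mp\frac12$, with $\Delta T_k=\frac12$ and $\Delta f_k=0$. Every iteration is
thus accurate and successful, so AS.3 holds with $p_*=1$, and yet
$N_\epsilon=\infty$. The hypothesis $\nu<\frac12\eta$ of Theorem~\ref{main} is
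therefore necessary for any finite bound.

\subsection{The probability of an accurate iteration}\label{s:joint}

The first part of AS.3 is worded in \cite{BGMT} as
\begin{equation}\label{marginals}
\Pr[\cM_k\mid\cA_{k-1}]\ge\alpha_*,\qquad
\Pr[\cF_k\mid\cA_{k-1}]\ge\gamma_*,\qquad
p_*=\alpha_*\gamma_*>\tfrac12,
\end{equation}
and the appendix of that paper then uses $\Pr[\cE_k\mid\cA_{k-1}]\ge p_*$.
This step is valid if $\cM_k$ and $\cF_k$ are conditionally independent. By
the tower property, it is also valid if the bound for $\cF_k$ holds
conditionally on the current derivative estimates as well, as is assumed in
\cite{BCMS}. In general, \eqref{marginals} gives only the lower bound
$\alpha_*+\gamma_*-1$, and Theorem~\ref{main} applies with this value of $p_*$
whenever it exceeds $\frac12$.

To see that \eqref{marginals} is not enough, let $\eta=\frac12$,
$\gamma=\frac76$ and $x_0=200$. At each iteration, independently, let
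\begin{itemize}
\item all estimates be exact, with probability $\frac37$;
\item the derivative have its sign reversed and $\Delta F_k$ be exact, with
probability $\frac27$;
\item the derivative be exact and $\Delta F_k=0$, with probability $\frac27$.
\end{itemize}
Then \eqref{marginals} holds with $\alpha_*=\gamma_*=\frac57$. The last two
outcomes are unsuccessful, so $\cS_k\subseteq\cF_k$ and the second part of
AS.3 holds too. However,
\[
\E[R_{k+1}]\le\big(\tfrac37\cdot\tfrac76+\tfrac47\cdot\tfrac67\big)\E[R_k]
=\tfrac{97}{98}\,\E[R_k],
\]
whence $\E[\sum_kR_k]\le98$. As $N_\epsilon<\infty$ requires
$\sum_kR_k>196$, Markov's inequality gives
$\Pr[N_\epsilon=\infty]\ge\frac12$.

\subsection{The position of the radii}

Lemma~3.5 of \cite{BGMT} is taken from \cite{CS}, where the threshold is
placed on the geometric grid of stepsizes. It can fail when a radius update
jumps over $\rr$, and so can \eqref{old}. Take exact evaluations,
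$\eta=\frac12$, $x_0=\frac12$ and $\gamma\ge4$. While $x_k>\frac14$ we have
$\rho_k=1-r_k/(2x_k)$, so iteration $k$ is successful exactly when
$r_k\le x_k$. The radius therefore alternates between $1$ and $1/\gamma$, and
each pair of iterations reduces $x_k$ by $1/\gamma$. Hence
$N_\epsilon\ge\gamma/2$, whereas the right-hand side of \eqref{old} stays
bounded as $\gamma\to\infty$. For arbitrary radii the bound must thus grow
with $\gamma$, as \eqref{new} does through $r_*$.

\section{Conclusions and perspectives}\label{s:concl}

We have derived the expected complexity of the TR$q$NE algorithm, for every
order of optimality, from the single inequality \eqref{drift}. The resulting
bound improves on that of \cite{BGMT} under the conditions used in its proof,
and keeps the order $\emin^{-(q+1)}$ for all admissible $\gamma$, $r_0$ and
$r_{\max}$.

The Taylor models enter the proof of Theorem~\ref{main} only through
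\eqref{descent} and Lemma~\ref{dichotomy}. It would therefore be natural to
try the same merit function on the linesearch and regularization methods that
have been analyzed by counting iterations.

\end{document}
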